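# STRONG LOCAL MINIMIZERS UNDER AN ARBITRARY COMPACT CONTROL CONSTRAINT: A JACOBI THEORY FOR ALMOST EVERY EXTREMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem with an arbitrary compact control set, final-point constraints and no running state constraints. The dynamics are measurable in time and $C^{1,1}$ in the state. We prove that along almost every extremal, in the sense of Lebesgue measure on the state-costate space, the minimized Hamiltonian has a second derivative, which is a matrix-valued measure in time. At such an extremal the extremal flow is differentiable in the classical sense, and its derivative solves a Jacobi equation with this measure as coefficient. In the normal case the measure defines a second variation. Its positivity is sufficient for a strong local minimum with quadratic growth, and is also necessary under a surjectivity condition on the active constraints. For a free final point, and for almost every initial state and linear perturbation of the cost, we obtain an alternative. Either the optimal final state has a singular derivative with respect to the initial state, or the Hessian of the value function solves a Riccati equation with measure coefficients along the optimal trajectory.

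**Key words.** Optimal control, general control constraint, strong local minimum, second-order conditions, Jacobi equation, Riccati equation, Hamiltonian inclusion.

**AMS subject classifications.** Primary 49K15; Secondary 34A60, 49L20.

## 1. Introduction.

The subject of this paper is the problem

$$\text{Minimize}\quad g_0(x(1)),\tag{1.1}$$

$$g_i(x(1))\le 0,\ \ i\in I_\le,\qquad g_i(x(1))=0,\ \ i\in I_=,\tag{1.2}$$

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e. in }[0,1],\quad x(0)=x_0\in\mathbb R^n.\tag{1.3}$$

Here $U\subset\mathbb R^m$ is any nonempty compact set, the index sets are finite, and the functions $g_i$ are $C^2$. The map $f$ is measurable in $t$ and satisfies $|f|\le C(1+|x|)$. Both $f$ and $f_x$ are continuous in $(x,u)$. On bounded sets, $f_x$ is bounded and Lipschitz in $x$, uniformly in $(t,u)$. These assumptions stand throughout.

Frankowska and Osmolovskii [15] obtained second-order necessary conditions for a strong local minimum with no structural assumption on $U$ or on the optimal control, and in the presence of state constraints. Ioffe [16] strengthened conditions of this type. In [15] the curvature of $U$ enters through the time integral of a quantity computed from second-order tangents to $U$. Such conditions can be far from sufficient. In Section 6 the critical cone of [15] is $\{0\}$ at a continuous extremal control which is not optimal. One is led to ask what the *whole* second variation is when $U$ is arbitrary, and whether it comes with a Jacobi equation, conjugate times and a Riccati equation.

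Answers are known when the extremal has a prescribed structure. Broken and bang-bang extremals with finitely many switchings are treated in [3, 17, 18], and piecewise regular extremals in [2]. Jacobi curves attached to a smooth family of variations are constructed in [1]. The Riccati equation for the value function is derived in [11] for Hamiltonians that are at least $C^2$ away from $p=0$. The abstract theory of [13] closes the gap between necessary and sufficient conditions by means of a curvature functional, which need not be quadratic and has to be computed case by case.

We show that, for almost every extremal, no structure is needed. The minimized Hamiltonian

$$H(t,x,p)=\min_{u\in U}\langle p,f(t,x,u)\rangle$$

is semiconcave in $z=(x,p)$, so it is twice differentiable almost everywhere. Its pointwise Hessian, however, misses even a single switching. We therefore regard the second difference quotients of $H$ along an extremal as measures in $t$. The results are as follows.

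- Along almost every extremal these quotients converge to a quadratic form, given by a matrix measure $K$ whose singular part has rank one (Theorem 3.2). Dense sets of atoms and singular continuous parts both occur.
- At such an extremal the set-valued extremal flow is differentiable, and its derivative solves $d\zeta=J\,dK\,\zeta$ (Theorem 3.3).
- In the normal case $K$ yields a sufficient condition for strong local optimality. Under a surjectivity condition it characterizes quadratic growth (Theorem 3.4). For a free final point it reduces to the positivity of one determinant (Theorem 3.5).
- For almost all data, the second variation decides strong local optimality at all such normal extremals, with no degenerate case left over (Theorem 3.6). For a free final point and almost all data, we determine exactly when the optimal extremal is of this kind, and we then obtain the Riccati equation (Theorem 3.7).

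The exceptional extremals do matter. The theory does not cover arcs on which $H$ is not differentiable, such as ordinary singular arcs, and these may be optimal for an open set of data. Unlike [15], we do not treat active running state constraints.

The main difficulty is Theorem 3.2. The Hamiltonian vector field is only of bounded variation. Ambrosio [6] constructed an almost everywhere defined flow for such fields. Bianchini and De Nitti [7], in the work closest to ours, proved that this flow is differentiable *in measure* and that the derivative solves a linear equation with measure coefficients. See also [8] for autonomous planar fields. Convergence in measure is not enough here, because the extremals of a given problem form a null set in the state-costate space. We must control *all* extremals near the reference one.

Three facts make this possible. First, by semiconcavity, the oscillation of $\partial H$ on a ball is bounded by an average of $D^2H$. Second, this gives a covering argument for tubes around extremals whenever the average is small, as for the skewed cylinders of Yang [20]. The average is not small at a switching. But the singular part of $D^2H$ has rank one by Alberti's theorem [4], and the third fact is that a symmetric matrix of rank one becomes arbitrarily small after a linear *symplectic* change of variables. Such a change preserves the first two facts. The use of anisotropy against a rank-one singular part goes back to Bouchut [9] and Ambrosio [6].

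Section 2 collects the tools, and Section 3 states the results. Section 4 constructs $K$ and linearizes the flow. Section 5 proves the optimality conditions, and Section 6 discusses particular control sets.

## 2. Preliminaries.

### 2.1. Convex functions and differentiation.

We use four known facts.

**(F1)** (Alexandrov; see [5].) A convex function $\psi$ on $\mathbb R^d$ is twice differentiable at almost every $z$. This means that all subgradients at $z+w$ have the form $\nabla\psi(z)+S(z)w+o(|w|)$. The matrix $S$ is the density of the absolutely continuous part of the positive semidefinite measure $D^2\psi$.

**(F2)** (Alberti [4].) The singular part of the derivative of a map of bounded variation has a density of rank one with respect to its total variation. This applies to $\nabla\psi$.

**(F3)** (Stepanov; [14, 3.1.9].) Any map $\Psi:\mathbb R^d\to\mathbb R^d$ is differentiable at almost every $z$ at which $|\Psi(z+w)-\Psi(z)|=O(|w|)$.

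**(F4)** Let $A$ be the set of differentiability points of any map $\Psi:\mathbb R^d\to\mathbb R^d$. Then null subsets of $A$, and the subset of $A$ where $\det\Psi'=0$, have null images. Moreover, the points of $A$ where $\det\Psi'\ne0$ and $\Psi$ takes values in a given null set form a null set. This follows from the area formula, since $A$ is a countable union of sets on which $\Psi$ is Lipschitz [14, 3.1.8, 3.2.3].

The next estimate is also known; compare [5].

**LEMMA 2.1.** *There is $C=C(d)$ such that, for every convex $\psi$ and every open ball $B(z,r)$,*

$$\operatorname{diam}\partial\psi(B(z,r))\le C r^{1-d}\operatorname{tr}D^2\psi\,(B(z,2r)).$$

*Proof.* Let $a$ be the mean of $\nabla\psi$ over $B(z,2r)$, and let $\xi\in\partial\psi(w)$ with $w\in B(z,r)$. Consider the points $w'\in B(w,r)$ for which $w'-w$ makes an angle at most $\pi/3$ with $\xi-a$. Monotonicity gives $|\nabla\psi(w')-a|\ge|\xi-a|/2$ at almost all of them. Hence $|\xi-a|\le Cr^{-d}\int_{B(z,2r)}|\nabla\psi-a|$. The Poincaré inequality for functions of bounded variation ends the proof. □

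### 2.2. Linear equations with measure coefficients.

From now on $d=2n$ and $J(x,p)=(p,-x)$. A function $\zeta$ of bounded variation on $[0,1]$ is given by its initial value $\zeta(0-)$ and the measure $d\zeta$. We always take

$$\zeta(t)=\tfrac12\big(\zeta(t-)+\zeta(t+)\big).$$

With this convention $d\langle\zeta,\zeta'\rangle=\langle d\zeta,\zeta'\rangle+\langle\zeta,d\zeta'\rangle$.

Let $K$ be a finite measure on $[0,1]$ with values in the symmetric $d\times d$ matrices, all of whose atoms have the form $-e\otimes e$. Given a bounded Borel function $\rho$ and a finite vector measure $\nu$, consider

$$d\zeta=J\,dK\,(\zeta+\rho)+d\nu.\tag{2.1}$$

Since $\langle e,Je\rangle=0$, every solution satisfies

$$K(\{t\})\zeta(t)=K(\{t\})\big(\zeta(t\mp)\pm\tfrac12\nu(\{t\})\big).$$

Thus (2.1) is equivalent to an explicit Volterra equation in either direction of time. It is uniquely solvable from any one-sided value, and Gronwall's lemma gives

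$$\sup|\zeta|\le C\Big(|\zeta(0-)|+\int|\rho|\,d|K|+|\nu|([0,1])\Big).\tag{2.2}$$

## 3. Main results.

### 3.1. The Hessian measure of an extremal.

Put $\mathcal H(t,z,u)=\langle p,f(t,x,u)\rangle$ and $H=\min_{u\in U}\mathcal H$. On bounded sets, $H(t,\cdot)$ is Lipschitz and semiconcave, uniformly in $t$. Its superdifferential $\partial H(t,z)$ is the convex hull of the gradients $\mathcal H_z(t,z,u)$ at the minimizing points $u$; see [12]. An *extremal* is a solution $z=(x,p)$ on $[0,1]$ of

$$\dot z(t)\in J\,\partial H(t,z(t)).\tag{3.1}$$

The solutions of Pontryagin's minimum principle, with ordinary or relaxed controls, are extremals. Along any extremal, $\dot x\in\operatorname{co}f(t,x,U)$ and $\langle p,\dot x\rangle=H(t,z)$. At least one extremal passes through each point $(t,z)$, and those meeting a given bounded set are uniformly bounded.

For an extremal $z$, set $\xi=J^{-1}\dot z$ and

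$$D_\varepsilon(t,w)=\frac{H(t,z(t)+\varepsilon w)-H(t,z(t))-\varepsilon\langle\xi(t),w\rangle}{\varepsilon^2}.$$

**DEFINITION 3.1.** We call $z$ an *Alexandrov extremal* if there is a finite symmetric matrix measure $K$, whose atoms lie in $(0,1)$ and have rank one, such that

$$\lim_{\varepsilon\to0+}\int_0^1\varphi(t)D_\varepsilon(t,w)\,dt=\frac12\int_{[0,1]}\varphi\,\langle dK\,w,w\rangle\qquad\forall\,w\in\mathbb R^d,\ \varphi\in C([0,1]).\tag{3.2}$$

We call $K$ its *Hessian measure*.

Write $K_{xx},K_{xp},K_{px},K_{pp}$ for the blocks of $K$, and $K^c$ for its nonatomic part. Concavity of $H$ in $p$ gives $K_{pp}\le0$. By semiconcavity, each atom has the form

$$K(\{t\})=-e\otimes e,\qquad e=(a,b)\in\mathbb R^n\times\mathbb R^n.\tag{3.3}$$

*Remark 3.1.* The functions $D_\varepsilon(\cdot,w)$ are uniformly bounded above, so (3.2) bounds them in $L^1$. By Fatou's lemma, $H(t,\cdot)$ is then differentiable at $z(t)$ for a.e. $t$. Hence an Alexandrov extremal is generated by an ordinary control, namely any measurable minimizer of $\mathcal H(t,z(t),\cdot)$.

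The central result is the following.

**THEOREM 3.2.** *Fix $t_0\in[0,1]$. For almost every $z^0\in\mathbb R^{2n}$, the extremal with $z(t_0)=z^0$ is unique and is an Alexandrov extremal. Moreover, $H(t,\cdot)$ is twice differentiable at $z(t)$ for a.e. $t$, and*

$$dK=H_{zz}(t,z(t))\,dt-e(t)\otimes e(t)\,d\nu(t),\tag{3.4}$$

*where $|e(t)|=1$ and $\nu\ge0$ is singular with respect to Lebesgue measure.*

A *Jacobi field* is a solution of

$$d\zeta=J\,dK\,\zeta.\tag{3.5}$$

Let $W$ be the fundamental matrix of (3.5), with $W(0)=\mathrm{Id}$. By the product rule, $W(t\pm)$ is symplectic.

**THEOREM 3.3.** *Let $z$ be any Alexandrov extremal. There is $L$ such that every extremal $z'$ for which $\min_t|z'(t)-z(t)|$ is small enough satisfies*

$$\|z'-z\|_\infty\le L\min_t|z'(t)-z(t)|.\tag{3.6}$$

*If $t$ is not an atom of $K$, then, uniformly over all extremals $z'$,*

$$z'(t)-z(t)=W(t)\big(z'(0)-z(0)\big)+o\big(|z'(0)-z(0)|\big).$$

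### 3.2. Second-order conditions.

A trajectory satisfying (1.2), (1.3) is *admissible*. An admissible $\bar x$ is a *strong local minimizer* if it minimizes (1.1) among the admissible trajectories uniformly close to it. It has *quadratic growth* if, for some $\delta>0$ and all such trajectories,

$$g_0(x(1))\ge g_0(\bar x(1))+\delta\|x-\bar x\|_\infty^2.\tag{3.7}$$

Let $\mathcal A=\{i\in I_\le\cup I_=:\ g_i(\bar x(1))=0\}$. An extremal $z=(\bar x,p)$ is a *normal lift* of $\bar x$ if

$$p(1)=\nabla l(\bar x(1)),\qquad l=g_0+\sum_{i\in\mathcal A}\alpha_ig_i,\qquad\alpha_i\ge0\ \text{ for }i\in\mathcal A\cap I_\le.$$

Suppose that such a lift is an Alexandrov extremal. A *variation* is a pair $(y,\pi)$, with $y$ of bounded variation and $\pi$ Borel, such that

$$dy=dK_{px}\,y+dK_{pp}\,\pi,\qquad y(0)=0,\qquad-\int\langle dK_{pp}\pi,\pi\rangle<\infty.\tag{3.8}$$

Define

$$\Omega_0(y,\pi)=\frac12\int_{[0,1]}\big(\langle dK_{xx}y,y\rangle-\langle dK_{pp}\pi,\pi\rangle\big),$$

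$$\Omega(y,\pi)=\tfrac12\langle l''(\bar x(1))y(1),y(1)\rangle+\Omega_0(y,\pi),\qquad G(y,\pi)=\big(g_i'(\bar x(1))y(1)\big)_{i\in\mathcal A}.$$

The *critical cone* $\mathcal C$ consists of the variations for which $G_i=0$ when $i\in I_=$ or $\alpha_i>0$, and $G_i\le0$ for the other $i\in\mathcal A$.

**THEOREM 3.4.** *Let an admissible $\bar x$ have a normal lift which is an Alexandrov extremal.*

(a) *If $\Omega(y,\pi)>0$ for all $(y,\pi)\in\mathcal C$ with $y\not\equiv0$, then $\bar x$ is a strong local minimizer with quadratic growth.*

(b) *Assume that $G$ maps the variations onto $\mathbb R^{\mathcal A}$. If $\bar x$ is a strong local minimizer, then $\Omega\ge0$ on $\mathcal C$. If (3.7) holds, then $\Omega(y,\pi)\ge\delta\sup|y|^2$ on $\mathcal C$.*

When the final point is free, let $(Y,\Pi)$ be the matrix Jacobi field with $Y(1)=\mathrm{Id}$ and $\Pi(1)=g_0''(\bar x(1))$.

**THEOREM 3.5.** *In the setting of Theorem 3.4, let the final point be free. Then $\bar x$ has quadratic growth if and only if*

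$$\det Y(t\pm)>0\quad\text{for all }t\in[0,1].\tag{3.9}$$

*In that case $R(t\pm)=\Pi(t\pm)Y(t\pm)^{-1}$ is symmetric, has bounded variation, and solves the Riccati equation*

$$-dR^c=dK^c_{xx}+dK^c_{xp}R+R\,dK^c_{px}+R\,dK^c_{pp}R,\qquad R(1)=g_0''(\bar x(1)).\tag{3.10}$$

*It jumps only at the atoms (3.3), where*

$$R(t-)=R(t+)-\frac{\kappa\otimes\kappa}{\Delta},\qquad\kappa=a+R(t+)b,\quad\Delta=1+\langle\kappa,b\rangle>0.\tag{3.11}$$

### 3.3. Almost every problem.

Let $P(x_0,v,c)$ be the problem obtained by replacing $g_0$ with $g_0+\langle v,\cdot\rangle$, and each other $g_i$ with $g_i-c_i$.

**THEOREM 3.6.** *For almost every $(x_0,v,c)$ the following holds. Let $\bar x$ be admissible for $P(x_0,v,c)$ and have a normal lift which is an Alexandrov extremal. Then $G$ is onto, $\mathcal C=\ker G$, and these properties are equivalent:*

(i) *$\bar x$ is a strong local minimizer;*

(ii) *$\Omega\ge0$ on $\mathcal C$;*

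(iii) *$\bar x$ has quadratic growth.*

For a free final point, let $V(t,x,v)$ be the infimum of the perturbed cost over the trajectories starting from $x$ at time $t$. It is locally semiconcave in $(x,v)$, being an infimum of locally uniformly $C^{1,1}$ functions. The infimum is attained by a relaxed trajectory. Each such trajectory lifts to an extremal with $p(1)=\nabla g_0(x(1))+v$, which we call an *optimal extremal*. Freezing its relaxed control shows that

$$(p(t),x(1))\ \text{ is a supergradient of }V(t,\cdot,\cdot)\text{ at }(x(t),v).\tag{3.12}$$

In particular, the mixed derivative $V_{vx}(0,x_0,v)$ is the derivative of the optimal final state with respect to $x_0$.

**THEOREM 3.7.** *Let the final point be free. For almost every $(x_0,v)$, the function $V(0,\cdot,\cdot)$ is twice differentiable at $(x_0,v)$, and one of the following holds.*

(i) *$\det V_{vx}(0,x_0,v)=0$, and no optimal extremal is an Alexandrov extremal.*

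(ii) *$\det V_{vx}(0,x_0,v)\ne0$. There is exactly one optimal extremal $(\bar x,p)$. It is an Alexandrov extremal and satisfies (3.9). At every $t$ which is not an atom of $K$, the function $V(t,\cdot,v)$ has a second-order Taylor expansion at $\bar x(t)$. Its Hessian there is the solution $R(t)$ of (3.10), (3.11).*

*Remark 3.2.* Case (i) cannot be dropped. For $\dot x=u\in[-1,1]$ and $g_0(x)=x^2/2$, we have $V(0,x_0,v)=-v^2/2$ whenever $|x_0+v|<1$.

## 4. Proofs of Theorems 3.2 and 3.3.

Both theorems are local. We may multiply $\mathcal H$ by a smooth nonnegative cutoff in $z$, equal to one on a large ball. We therefore assume in this section that all $H(t,\cdot)$ vanish outside one compact subset of an open ball $\mathbb B$, that $|\partial H|\le M$, and that

$$\psi(t,z)=\tfrac\Lambda2|z|^2-H(t,z)\quad\text{is convex in }z.$$

Apart from measurability in $t$, nothing else about $H$ is used for these two theorems.

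### 4.1. Rescaling along an extremal.

We slow down time where $D_\varepsilon$ concentrates, as is done in the graph completions of [10].

**LEMMA 4.1.** *Let $z$ be an extremal with $\limsup_{\varepsilon\to0}\int_0^1|D_\varepsilon(t,w)|\,dt<\infty$ for every $w$, and let $\varepsilon_k\to0+$. Along a subsequence there are increasing $2$-Lipschitz homeomorphisms $\tau_k$ of $[0,1]$, with absolutely continuous inverses, which converge uniformly to some $\tau$ and have the following properties.*

(a) *The functions $h_k(s,w)=\tau_k'(s)D_{\varepsilon_k}(\tau_k(s),w)$ are bounded and Lipschitz in $w$ on each ball, uniformly in $k$ and $s$. There is a function $h$ such that*

$$h_k(\cdot,w_k(\cdot))\to h(\cdot,w(\cdot))\quad\text{weakly* in }L^\infty$$

*whenever bounded measurable functions $w_k$ converge uniformly to $w$. The function $h(s,w)-\frac\Lambda2\tau'(s)|w|^2$ is concave and nonpositive in $w$, and vanishes at $0$.*

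(b) *Let $q_k\to q$ in $C([0,1],\mathbb R^d)$ and $\dot z_k\in J\partial H(t,z_k)+\varepsilon_kq_k$. Put $\hat\zeta_k=\varepsilon_k^{-1}(z_k-z)\circ\tau_k$. On any interval where these functions are uniformly bounded, they are equi-Lipschitz, and each uniform limit point solves*

$$\hat\zeta'\in J\partial h(s,\hat\zeta)+\tau'q(\tau).\tag{4.1}$$

*Proof.* The function $\frac\Lambda2|w|^2-D_\varepsilon(t,w)$ is convex and nonnegative in $w$. On a cube it is bounded by the sum of its values at the vertices. Hence $\omega_{kj}(t)=\max_{|w|\le j}|D_{\varepsilon_k}(t,w)|$ satisfies $\int\omega_{kj}\le C_j$ for some $C_j>0$ and all $k$. Set

$$\omega_k=1+\sum_{j\ge1}\frac{\omega_{kj}}{2^jC_j},\qquad\tau_k^{-1}(t)=\int_0^t\omega_k\Big/\int_0^1\omega_k.$$

Then $\tau_k'\le2$, and $|h_k|\le2^{j+1}C_j$ for $|w|\le j$. Semiconcavity gives the Lipschitz bounds. Extract weak* limits for rational $w$ and extend them by continuity. Approximating $w(\cdot)$ uniformly by simple functions proves (a).

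In (b) we have $\hat\zeta_k'=J\xi_k+\tau_k'q_k(\tau_k)$ with bounded $\xi_k\in\partial h_k(s,\hat\zeta_k)$. For each $w$,

$$h_k(s,\hat\zeta_k+w)\le h_k(s,\hat\zeta_k)+\langle\xi_k,w\rangle+\Lambda|w|^2.$$

Passing to weak* limits gives (4.1). □

By (a), the measures $D_{\varepsilon_k}(t,w)\,dt$ converge weakly* to the image of $h(s,w)\,ds$ under $\tau$.

A *plateau* is a nondegenerate interval $P=[s_-,s_+]=\tau^{-1}(t)$. Let $\Sigma$ be the complement of the union of the plateaus; $\tau$ is injective on $\Sigma$. On a plateau, $h(s,\cdot)$ is concave and nonpositive. Put $h_P=\int_Ph\,ds$.

Suppose that $h_P$ vanishes on a hyperplane $e^\perp$. Then so does $h(s,\cdot)$ for a.e. $s\in P$, and concavity gives

$$h(s,w)=\phi(s,\langle e,w\rangle).\tag{4.2}$$

On $P$, a solution of (4.1) then moves parallel to $Je$. Thus $\langle e,\hat\zeta\rangle$ is constant there, and

$$\hat\zeta(s_+)-\hat\zeta(s_-)\in J\partial h_P(\hat\zeta(s_-)).\tag{4.3}$$

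We call $h$ *quadratic* if $h(s,w)=\frac12\langle\hat K(s)w,w\rangle$ for a.e. $s\in\Sigma$, and each $h_P$ equals $-\frac12\langle e,w\rangle^2$ for some $e$, possibly zero. In that case (3.2) holds along $\varepsilon_k$. The measure $K^c$ is the image of $\hat K1_\Sigma\,ds$, and the atoms of $K$ are the matrices $-e\otimes e$. Conversely, if $z$ is an Alexandrov extremal, then $h$ is quadratic. To see this, compare atoms and nonatomic parts in (3.2), and use the injectivity of $\tau$ on $\Sigma$.

With an absolutely continuous $\hat\zeta$ we associate the function $\zeta$ of $t$ given by

$$\zeta(t-)=\hat\zeta(\min\tau^{-1}(t)),\qquad\zeta(t+)=\hat\zeta(\max\tau^{-1}(t)).$$

The measure $d\zeta$ is the image of $\hat\zeta'\,ds$.

**LEMMA 4.2.** *Let $h$ be quadratic. If $\hat\zeta$ solves (4.1), then*

$$d\zeta=J\,dK\,\zeta+q\,dt.\tag{4.4}$$

*If $q=0$, a solution of (4.1) on any subinterval which vanishes at one point vanishes identically.*

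*Proof.* On $\Sigma$, (4.1) is the linear equation with matrix $J\hat K$. On plateaus we use (4.3). This gives (4.4).

On a plateau with $e=0$ we have $h=0$. If $e\ne0$, then $\phi(s,\cdot)$ is concave and nonpositive, and $\int_P\phi(s,r)\,ds=-r^2/2$. Dividing by $|r|$ and letting $r\to0$, we get

$$\phi(s,\cdot)\ \text{has derivative zero at }0\ \text{ for a.e. }s\in P.\tag{4.5}$$

So a solution which vanishes at a point of a plateau vanishes on the whole part of that plateau where it is defined. The last assertion now follows from uniqueness for (3.5). □

### 4.2. Linearization of the flow.

**PROPOSITION 4.3.** *Let $z$ be an Alexandrov extremal.*

(a) *There is $L$ such that every solution of $\dot z'\in J\partial H(t,z')+q$, with $q$ continuous, satisfies*

$$\|z'-z\|_\infty\le L\big(\min|z'-z|+\|q\|_\infty\big)$$

*whenever the bracket is small enough.*

(b) *Let $\varepsilon_k\to0+$, $q_k\to q$ in $C([0,1],\mathbb R^d)$, and $\dot z_k\in J\partial H(t,z_k)+\varepsilon_kq_k$. Put $\zeta_k=(y_k,\pi_k)=(z_k-z)/\varepsilon_k$, and suppose that $\zeta_k(0)\to w$. Let $\zeta$ solve (4.4) with $\zeta(0)=w$. Then $\zeta_k(t)\to\zeta(t)$ at each $t$ which is not an atom, and*

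$$\int_0^1\big(D_{\varepsilon_k}(t,\zeta_k)-\langle\pi_k,\dot y_k\rangle\big)\,dt\to\Omega_0(\zeta).\tag{4.6}$$

*Proof.* If (a) fails, there are $z_k,q_k$ whose brackets $\delta_k$ satisfy $\delta_k\le k^{-2}$ and $\|z_k-z\|_\infty>k\delta_k$. Apply Lemma 4.1 with $\varepsilon_k=\min(\|z_k-z\|_\infty,1/k)$, so that $\delta_k/\varepsilon_k\to0$. There are intervals on which $|\hat\zeta_k|\le1$, with $|\hat\zeta_k|=1$ at one end and $\hat\zeta_k\to0$ at the other. A limit point contradicts the last assertion of Lemma 4.2.

In (b), the $\zeta_k$ are uniformly bounded by (a). By Lemmas 4.1 and 4.2, every subsequence has a further subsequence along which $\hat\zeta_k$ converges uniformly to some $\hat\zeta=(\hat y,\hat\pi)$ associated with $\zeta$. If $t$ is not an atom, then $\hat\zeta$ is constant on $\tau^{-1}(t)$. Hence $\zeta_k(t)\to\zeta(t)$.

The integral in (4.6) tends to $\int_0^1(h(s,\hat\zeta)-\langle\hat\pi,\hat y'\rangle)\,ds$. On a plateau, $\hat\zeta$ moves along a line on which $h(s,\cdot)$ is constant. The plateau therefore contributes $h_P(\zeta(t))-\langle\pi(t),y(t+)-y(t-)\rangle$. So the limit is

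$$\frac12\int\langle dK\,\zeta,\zeta\rangle-\int\langle\pi,dy\rangle.$$

We use (4.6) only when the first $n$ components of $q$ vanish, and it is to be read with this restriction. Then $dy=dK_{px}y+dK_{pp}\pi$, and the last expression equals $\Omega_0(\zeta)$. □

Theorem 3.3 is the case $q=q_k=0$, with $\varepsilon_k=|z_k(0)-z(0)|$.

### 4.3. A maximal inequality for tubes.

Mollify $H$ in $z$. The resulting Hamiltonian flows preserve Lebesgue measure on $\mathbb B$, and their trajectories are $M$-Lipschitz. Take a weak limit of the corresponding measures on $C([0,1],\mathbb R^d)$. By the closure theorem for upper semicontinuous convex-valued inclusions, the limit $\eta$ is carried by extremals. Moreover,

$$\eta\{\gamma:\gamma(t)\in A\}=|A\cap\mathbb B|\qquad\text{for all }t\text{ and all Borel }A.\tag{4.7}$$

Consider the measure $\mathcal M=dt\otimes D^2\psi(t,\cdot)$ on $[0,1]\times2\mathbb B$, where $2\mathbb B$ is the concentric ball of double radius. It is finite. Applying (F1) and (F2) for each $t$, we obtain

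$$\mathcal M=S\,dt\,dz+e\otimes e\,\sigma.\tag{4.8}$$

Here $S$ is the pointwise Hessian of $\psi$ in $z$, the measure $\sigma\ge0$ is singular, and $e$ is a Borel field of unit vectors.

**PROPOSITION 4.4.** *For $\eta$-almost every extremal $z$, estimate (3.6) holds with some $L$. Moreover, for each $\delta'>0$, the interval $[0,1]$ has a finite cover by relatively open intervals $I$, with unit vectors $e_I$, such that*

$$\limsup_{\varepsilon\to0}\int_I|D_\varepsilon(t,w)|\,dt$$

*is finite for all $w$, and is at most $\delta'|w|^2$ for $w\perp e_I$.*

*Proof.* Fix a small $\delta>0$.

*Step 1: symplectic coordinates.* Choose, in this order:

- $N\ge1$ such that $N^{-2}\sigma$ has mass at most $\delta^2$;
- $S_0>0$ such that $N^2\iint(\operatorname{tr}S-S_0)_+\le\delta^2$;
- by Lusin's theorem, a compact set $F$ on which $e$ is continuous, with $N^2\sigma(F^c)\le\delta^2$.

The measure

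$$\beta=N^2(\operatorname{tr}S-S_0)_+\,dt\,dz+4N^{-2}\sigma+N^2\sigma|_{F^c}$$

has mass at most $6\delta^2$.

For $\rho>0$, consider the cylinders $I\times O$ defined as follows. The interval $I$ is $((i-1)\rho,(i+1)\rho)\cap[0,1]$ with $i\in\mathbb Z$. The set $O$ is an open ball meeting $\mathbb B$, with centre in $\rho\mathbb Z^d$ and radius $(2M+\sqrt d+1)\rho$. The overlap of these cylinders is bounded in terms of $M$ and $d$.

Say that $\gamma$ *fits* $I\times O$ if $B(\gamma(t),\rho)\subset O$ for all $t\in I$. For each $I$, every extremal in $\mathbb B$ fits some $I\times O$.

Take $\rho$ so small that all the balls $O$ lie in $2\mathbb B$, that $2\rho N^2(S_0+\Lambda)\le\delta$, and that $e$ oscillates by at most $N^{-2}$ on each set $F\cap(I\times O)$.

Fix a cylinder. Let $e_0$ be a value of $e$ on $F\cap(I\times O)$, or any unit vector if this set is empty. Define a symmetric matrix $Q$ by

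$$Qe_0=Ne_0,\qquad QJe_0=N^{-1}Je_0,\qquad Q=\mathrm{Id}\ \text{ on }\{e_0,Je_0\}^\perp.$$

Then $\det Q=1$ and $QJ=JQ^{-1}$. On $F\cap(I\times O)$ we have $|Q^{-1}e|\le2/N$. Hence

$$\operatorname{tr}(Q^{-1}\mathcal MQ^{-1})\le N^2S_0\,dt\,dz+\beta\quad\text{on }I\times O.\tag{4.9}$$

*Step 2: tubes.* For an extremal $\gamma$ fitting the cylinder, put

$$T(\gamma,r)=\{(t,z):\ t\in I,\ |Q(z-\gamma(t))|<r\},$$

$$\operatorname{osc}(\gamma,r)=\int_I\operatorname{diam}\{QJ\xi:\ \xi\in\partial H(t,z),\ |Q(z-\gamma(t))|<r\}\,dt.$$

Let $r_j=8^{-j}\rho/N$, so that $T(\gamma,r_0)\subset I\times O$. Call the index $j$ *good* for $\gamma$ if $\beta(T(\gamma,r_j))\le\delta r_j^d$, and *bad* otherwise.

Since $|QJ\xi|=|Q^{-1}\xi|$, we may apply Lemma 2.1 to the convex function $\psi(t,Q^{-1}\cdot)$. The quadratic part of $H$ adds at most $\Lambda N^2r_j$ to the diameter at radius $r_j/2$. By (4.9) and the choice of $\rho$,

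$$j\text{ good}\quad\Longrightarrow\quad\operatorname{osc}(\gamma,r_j/2)\le C_1\delta r_j,\tag{4.10}$$

where $C_1$ depends only on $d$. Assume from now on that $64C_1\delta\le1$.

Integrating (3.1) up to the first exit from $T(\gamma,4r)$, in either direction of time, gives the following property.

**(E)** *If $\operatorname{osc}(\gamma,4r)\le r$, and an extremal $\gamma'$ satisfies $|Q(\gamma'-\gamma)|\le2r$ at one time in $I$, then $|Q(\gamma'-\gamma)|\le3r$ throughout $I$.*

*Step 3: covering.* We claim that the fitting extremals which have a bad index lie in a set of $\eta$-measure at most $C\beta(I\times O)/\delta$, with $C=C(d)$.

By Fubini's theorem and (4.7), the integral of $\beta(T(\gamma,r_0))$ over the fitting extremals is at most $Cr_0^d\beta(I\times O)$. Chebyshev's inequality disposes of those for which $0$ is bad.

For each remaining $\gamma$ with a bad index, let $r(\gamma)=r_j$, where $j\ge1$ is its first bad index. The index $j-1$ is good. By (4.10), property (E) therefore applies with $r=r(\gamma)$.

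For $j=1,2,\dots$ in turn, select a maximal family of tubes $T(\gamma,r(\gamma))$ with $r(\gamma)=r_j$ which are disjoint from each other and from those selected earlier. Each family is finite, because each of its tubes has $\beta$-measure greater than $\delta r_j^d$. Let $\gamma_i$ be the selected extremals. The tube of any $\gamma$ under consideration meets the tube of some $\gamma_i$ with $r(\gamma_i)\ge r(\gamma)$. Fix a time $t_I\in I$. By (E),

$$|Q(\gamma(t_I)-\gamma_i(t_I))|\le3r(\gamma_i).$$

By (4.7), all these $\gamma$ lie in a set of measure at most

$$C\sum_ir(\gamma_i)^d\le\frac C\delta\sum_i\beta\big(T(\gamma_i,r(\gamma_i))\big)\le\frac C\delta\,\beta(I\times O).$$

This proves the claim.

*Step 4: conclusion.* Sum over the cylinders. Outside a set of $\eta$-measure at most $C(M,d)\delta$, all indices are good in every cylinder that $\gamma$ fits. For such $\gamma$, (4.10) gives $\operatorname{osc}(\gamma,r)\le16C_1\delta r$ for all small $r$. So (E) holds for all small $r$. Chaining it along the finitely many overlapping intervals gives (3.6).

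By the mean value theorem, for $w\ne0$ and small $\varepsilon$,

$$\int_I|D_\varepsilon(t,w)|\,dt\le\varepsilon^{-1}|Qw|\operatorname{osc}(\gamma,2\varepsilon|Qw|)\le32C_1\delta|Qw|^2.$$

Moreover, $|Qw|\le|w|$ for $w\perp e_0$. It remains to take $\delta=2^{-i}$ and apply the Borel–Cantelli lemma. □

### 4.4. Proof of Theorem 3.2.

For each $z^0$, choose an extremal $X(\cdot,z^0)$ starting at $z^0$. By Proposition 4.4, (4.7) and (F3), for $\eta$-almost every $z$ the maps $X(t,\cdot)$ are differentiable at $z(0)$ for all rational $t$. Fix such a $z$ satisfying Proposition 4.4, and denote the derivatives by $W_t$. By (3.6),

$$|w|/L\le|W_tw|\le L|w|.$$

*Step 1: every limit is quadratic.* Take any $\varepsilon_k\to0+$. Apply Lemma 4.1 to the extremals $X(\cdot,z(0)+\varepsilon_kw)$ with $w$ rational. Along a subsequence, their rescalings converge to solutions $\hat\zeta^w$ of (4.1) with $q=0$, and $\tau_k^{-1}(t)\to s_t$ for each rational $t$. Then $\hat\zeta^w(s_t)=W_tw$.

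Let $\hat W(s)$ be the Lipschitz matrix whose columns are the $\hat\zeta^w(s)$ for the basis vectors $w$. Every point outside the open plateaus $(s_-,s_+)$ lies in the closure of $\{s_t\}$. At all such points, $\hat W(s)$ is therefore invertible and $\hat\zeta^w(s)=\hat W(s)w$. Hence, for a.e. $s\in\Sigma$,

$$\hat W'(s)w\in J\partial h(s,\hat W(s)w).$$

This holds first for rational $w$, and then for all $w$ by closedness of the graph. Thus $\partial h(s,\cdot)$ has a linear selection $w\mapsto Aw$. Integration along rays gives $h(s,w)=\frac12\langle Aw,w\rangle$.

Let $P=\tau^{-1}(t)$ be a plateau. Take an interval $I\ni t$ from Proposition 4.4. Since $\tau_k(P)\subset I$ for large $k$, we have $|h_P(w)|\le\delta'|w|^2$ on $e_I^\perp$. Letting $\delta'\to0$ shows that $h_P$ vanishes on a hyperplane. Now (4.3) shows that $\partial h_P$ has a linear selection. So $h_P$ is a nonpositive quadratic form of rank at most one, and $h$ is quadratic.

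*Step 2: the limit is unique.* Let $W$ be the function of $t$ associated with $\hat W$. By Lemma 4.2, the measure obtained along our subsequence is

$$dK=J^{-1}\,dW\,W(t-)^{-1}.$$

The values $W(t\pm)$ are the one-sided limits of $W_{t'}$ along rational $t'$, with $W(0-)=\mathrm{Id}$ and $W(1+)=W_1$. They do not depend on the sequence. Thus (3.2) holds with a measure $K=K_z$.

*Step 3: structure of $K$.* By (F1), (4.7) and Fubini's theorem, for $\eta$-almost every $z$ the function $\psi(t,\cdot)$ is twice differentiable at $z(t)$ for a.e. $t$. At these times,

$$0\le\Lambda|w|^2-2D_\varepsilon(t,w)\to\langle S(t,z(t))w,w\rangle.$$

By Fatou's lemma, the measure $N_z=H_{zz}(t,z(t))\,dt-K_z$ is positive semidefinite. It depends measurably on $z$, by (3.2). Let $\mathcal N$ be the $\eta$-integral of the images of $N_z$ under $t\mapsto(t,z(t))$.

Let $\varphi\ge0$ be continuous with compact support in $[0,1]\times\mathbb B$. Fatou's lemma and (4.7) give

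$$\int\varphi\,\langle(S\,dt\,dz+d\mathcal N)w,w\rangle\le\lim_{\varepsilon\to0}\iint\frac{2\varphi}{\varepsilon^2}\big(\psi(t,z+\varepsilon w)-\psi(t,z)-\varepsilon\langle\nabla\psi,w\rangle\big)\,dz\,dt=\int\varphi\,\langle d\mathcal M\,w,w\rangle.$$

By (4.8), $0\le\mathcal N\le e\otimes e\,\sigma$.

The measure $\sigma$ is carried by a Lebesgue null set $Z\subset(0,1)\times\mathbb R^d$. Hence, for almost every $z$, the measure $N_z$ is carried by $\{t:(t,z(t))\in Z\}$, which is a null subset of $(0,1)$. Also $\int\operatorname{tr}((\mathrm{Id}-e\otimes e)\,d\mathcal N)=0$. So the density of $N_z$ with respect to its trace is $e\otimes e$, evaluated at $(t,z(t))$. This proves (3.4) and excludes atoms at $0$ and $1$.

Finally, take a $\sigma$-compact set of such extremals with full $\eta$-measure. By (4.7), their values at $t_0$ fill almost all of $\mathbb B$. Uniqueness follows from (3.6). □

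## 5. Proofs of the optimality conditions.

### 5.1. Three lemmas.

Let $z=(\bar x,p)$ be an Alexandrov extremal with $\bar x(0)=x_0$. For a relaxed trajectory $x=\bar x+\varepsilon y$ starting at $x_0$, put $E=\varepsilon^{-1}\frac{d}{dt}\langle p,y\rangle$. Then

$$\int_0^1E\,dt=\varepsilon^{-2}\langle p(1),x(1)-\bar x(1)\rangle.\tag{5.1}$$

Since $\langle p,\dot{\bar x}\rangle=H(t,z)$, the inequality $\langle p+\varepsilon\varpi,\dot x\rangle\ge H(t,x,p+\varepsilon\varpi)$ reads

$$E\ge D_\varepsilon(t,(y,\varpi))-\langle\varpi,\dot y\rangle\qquad\forall\,\varpi\in\mathbb R^n.\tag{5.2}$$

The cutoff of Section 4 does not affect $D_\varepsilon(t,w)$ for bounded $w$ and small $\varepsilon$.

**LEMMA 5.1.** *Let $x_k=\bar x+\varepsilon_ky_k$ solve (1.3), with $\varepsilon_k\to0+$ and $\|y_k\|_\infty=1$. Suppose that the integrals $\int E_k$ are bounded above. Then, along a subsequence, there is a variation $(y,\pi)$ such that $y_k(1)\to y(1)$ and*

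$$\liminf\int E_k\ge\Omega_0(y,\pi).$$

*If $y\equiv0$, this lower limit is strictly positive.*

*Proof.* Apply Lemma 4.1, and put $\hat y_k=y_k\circ\tau_k$ and $\hat E_k=\tau_k'\,E_k\circ\tau_k$. Taking $\varpi=0$ in (5.2) bounds $\hat E_k$ below by a constant, so the $\hat E_k$ are bounded in $L^1$. Maximizing over $|\varpi|\le j$ gives

$$j|\hat y_k'|\le\hat E_k+C_j'\quad\text{for large }k.$$

Hence the $\hat y_k'$ are equi-integrable. Along a subsequence, $\hat y_k\to\hat y$ uniformly and $\hat y_k'\to\hat y'$ weakly in $L^1$. We have $\hat y(0)=0$ and $\max|\hat y|=1$. Let $y$ be the associated function of $t$.

Pass to the limit in (5.2) with simple functions $\varpi(s)$. Let their values range over increasing finite sets which contain $0$ and have dense union. Monotone convergence yields

$$\liminf\int E_k\ge\int_0^1\mathcal L\,ds,\qquad\mathcal L(s)=\sup_\varpi\big(h(s,(\hat y,\varpi))-\langle\varpi,\hat y'\rangle\big).$$

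In particular, $\mathcal L$ is integrable.

On $\Sigma$ we maximize a concave quadratic function which is bounded above. The maximum is attained at a Borel $\pi$, and

$$\hat y'=\hat K_{px}\hat y+\hat K_{pp}\pi,\qquad2\mathcal L=\langle\hat K_{xx}\hat y,\hat y\rangle-\langle\hat K_{pp}\pi,\pi\rangle.$$

Now consider a plateau $P=\tau^{-1}(t)$, with $e=(a,b)$. If $b=0$, finiteness of $\mathcal L$ forces $\hat y'=0$, and $\int_P\mathcal L=-\frac12\langle a,y(t)\rangle^2$. We put $\pi(t)=0$.

If $b\ne0$, then (4.2) forces $\hat y'=\mu(s)b$ for a scalar function $\mu$, and

$$\mathcal L=\mathcal L_0+\mu\langle a,\hat y\rangle,\qquad\mathcal L_0=\sup_{r\in\mathbb R}\big(\phi(s,r)-r\mu\big).$$

Let $\lambda=\int_P\mu$, and choose $\pi(t)$ so that $\langle a,y(t)\rangle+\langle b,\pi(t)\rangle=-\lambda$. Then the equation in (3.8) holds at $t$. Taking $r=-\lambda$ in the supremum gives

$$2\int_P\mathcal L\ge\lambda^2+2\lambda\langle a,y(t)\rangle=\langle b,\pi(t)\rangle^2-\langle a,y(t)\rangle^2.\tag{5.3}$$

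Summing these contributions shows that $(y,\pi)$ is a variation and that $\int\mathcal L\ge\Omega_0(y,\pi)$.

If $y\equiv0$, all the contributions are nonnegative. Since $\max|\hat y|=1$, there is a plateau on which $\mu\not\equiv0$ and $\lambda=0$. It contributes $\int_P\mathcal L_0$. By (4.5), $\mathcal L_0\ge0$, with strict inequality wherever $\mu\ne0$. □

Let $\mathcal V_0$ be the space of solutions $\zeta=(y,\pi)$ of

$$d\zeta=J\,dK\,\zeta+(0,q)\,dt,\qquad y(0)=0,\tag{5.4}$$

with arbitrary $\pi(0)\in\mathbb R^n$ and $q\in C([0,1],\mathbb R^n)$. Its elements are variations. Both $\Omega$ and $G$ are continuous for the seminorm $\sup|y|+(-\int\langle dK_{pp}\pi,\pi\rangle)^{1/2}$.

**LEMMA 5.2.** *For this seminorm, $\mathcal V_0$ is dense in the space of variations.*

*Proof.* Given a variation $(y,\pi)$, put $\pi^j=\pi1_{\{|\pi|\le j\}}$. Define $r$ by $dr=-dK_{xx}y-dK_{xp}\pi^j$ and $r(0)=0$. Set $\rho=\pi^j-r$. Then

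$$d(y,r)=J\,dK\,(y,r+\rho)+\big(dK_{pp}(\pi-\pi^j),0\big).$$

By the Cauchy–Schwarz inequality, the last measure tends to zero in total variation as $j\to\infty$.

Choose $\rho'\in C^1$ close to $\rho$ in $L^2(|K|)$. Solve $d(y',r')=J\,dK\,(y',r'+\rho')$ with zero initial value. By (2.2), $(y',r')$ is uniformly close to $(y,r)$. Therefore $(y',r'+\rho')$, which belongs to $\mathcal V_0$, is close to $(y,\pi)$. □

For $\zeta\in\mathcal V_0$ with data $(\pi(0),q)$, let $\mathcal Z(\varepsilon,\zeta)$ be the set of state components $x'$ of the solutions $z'=(x',p')$ of

$$\dot z'\in J\partial H(t,z')+\varepsilon(0,q),\qquad z'(0)=z(0)+\varepsilon\zeta(0).$$

These are relaxed trajectories, and (5.2) holds for them with equality at $\varpi=(p'-p)/\varepsilon$. Let $\varepsilon_k\to0+$, let the data of $\zeta_k$ converge to those of $\zeta$, and let $x_k\in\mathcal Z(\varepsilon_k,\zeta_k)$. By Proposition 4.3 and (5.1), $\|x_k-\bar x\|_\infty=O(\varepsilon_k)$ and

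$$\frac{x_k(t)-\bar x(t)}{\varepsilon_k}\to y(t)\ \text{ off the atoms},\qquad\frac{\langle p(1),x_k(1)-\bar x(1)\rangle}{\varepsilon_k^2}\to\Omega_0(\zeta).\tag{5.5}$$

**LEMMA 5.3.** *Let $\zeta^\theta\in\mathcal V_0$ depend affinely on $\theta$ in a closed finite-dimensional ball, and let $\varepsilon>0$. There is a continuous family $\theta\mapsto x^{\varepsilon,\theta}$ of trajectories of (1.3) with the following property. Each $x^{\varepsilon,\theta}$ is uniformly within $\varepsilon^3$ of an element of $\mathcal Z(\varepsilon,\zeta^{\theta'})$, for some $\theta'$ with $|\theta'-\theta|\le\varepsilon$.*

*Proof.* Let $(u_i)$ be a dense sequence in $U$. For $i\le N$, let $\lambda_i^N(t,z)$ be the weights proportional to $\exp(-N\mathcal H(t,z,u_i))$ with sum one. Consider

$$\dot z'=J\sum_{i\le N}\lambda_i^N(t,z')\,\mathcal H_z(t,z',u_i)+\varepsilon(0,q^\theta),\qquad z'(0)=z(0)+\varepsilon\zeta^\theta(0).$$

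The right-hand side is locally Lipschitz in $z'$. So the solutions depend continuously on $\theta$. They are bounded and Lipschitz, uniformly in $N$ and $\theta$.

As $N\to\infty$, the weights concentrate near the minimizers of $\mathcal H$. Hence, if $\theta_N\to\theta$, every limit point of the corresponding state components belongs to $\mathcal Z(\varepsilon,\zeta^\theta)$. By compactness, for large $N$ these state components have the required property with $\varepsilon^3/2$ in place of $\varepsilon^3$.

Fix such an $N$. On each cell of a time grid, use $u_1,\dots,u_N$ successively, for times equal to the integrals of their weights over the cell. The resulting trajectories of (1.3) depend continuously on $\theta$. As the mesh tends to zero, they converge to the relaxed trajectories, uniformly in $t$ and $\theta$. □

### 5.2. Proof of Theorem 3.4.

For $x=\bar x+\varepsilon y$ with $y(1)$ bounded, Taylor's formula and (5.1) give

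$$\frac{g_0(x(1))-g_0(\bar x(1))+\sum_{\mathcal A}\alpha_ig_i(x(1))}{\varepsilon^2}=\int_0^1E\,dt+\frac12\langle l''(\bar x(1))y(1),y(1)\rangle+o(1).\tag{5.6}$$

(a) Suppose that quadratic growth fails. Then there are admissible $x_k$ with $\varepsilon_k=\|x_k-\bar x\|_\infty\to0+$ and

$$g_0(x_k(1))-g_0(\bar x(1))\le o(\varepsilon_k^2).$$

Since $\alpha_ig_i(x_k(1))\le0$, the left side of (5.6) has upper limit at most zero. So Lemma 5.1 applies and gives a variation $(y,\pi)$.

The right side of (5.6) is then bounded below, which forces $\alpha_ig_i(x_k(1))=O(\varepsilon_k^2)$ for each $i$. Together with admissibility, this shows that $(y,\pi)\in\mathcal C$. By Lemma 5.1 and the hypothesis, the right side of (5.6) has a positive lower limit, whether or not $y\equiv0$. This is a contradiction.

(b) We treat a strong local minimizer as the case $\delta=0$ of (3.7). By Lemma 5.2, $G$ maps $\mathcal V_0$ onto $\mathbb R^{\mathcal A}$. Let $T:\mathbb R^{\mathcal A}\to\mathcal V_0$ be a linear right inverse. Using $T$, we can correct the approximations of Lemma 5.2 so that they keep the value of $G$. It therefore suffices to consider $\zeta=(y,\pi)\in\mathcal V_0\cap\mathcal C$.

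Apply Lemma 5.3 to $\zeta^\theta=\zeta+T\theta$, $|\theta|\le1$. By (5.5),

$$\varepsilon^{-1}\big(g_i(x^{\varepsilon,\theta}(1))\big)_{i\in\mathcal A}\to G\zeta+\theta\quad\text{uniformly in }\theta.$$

Brouwer's theorem gives $\theta_\varepsilon\to0$ at which the left side equals $G\zeta$. For small $\varepsilon$, the trajectory $x^\varepsilon=x^{\varepsilon,\theta_\varepsilon}$ is admissible, and $\alpha_ig_i(x^\varepsilon(1))=0$ for all $i\in\mathcal A$. By (5.5) and (5.6),

$$\frac{g_0(x^\varepsilon(1))-g_0(\bar x(1))}{\varepsilon^2}\to\Omega(\zeta),\qquad\liminf\frac{\|x^\varepsilon-\bar x\|_\infty}{\varepsilon}\ge\sup|y|.$$

Now (3.7) gives $\Omega(\zeta)\ge\delta\sup|y|^2$. □

### 5.3. Proof of Theorem 3.5.

By Theorem 3.4, quadratic growth means that $\Omega>0$ on all variations with $y\not\equiv0$.

Suppose first that all the matrices $Y(t\pm)$ are invertible. Their inverses are then bounded, so $R$ has bounded variation. It is symmetric because $W$ is symplectic. The chain rule gives (3.10). At an atom, (3.5) gives

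$$Y(t-)=(\mathrm{Id}+b\kappa^T)Y(t+),\qquad\Pi(t-)=\Pi(t+)-a\kappa^TY(t+).$$

Hence $\det Y(t-)=\Delta\det Y(t+)$, and the formula for $R(t-)$ in (3.11) follows.

Assume (3.9). Then the numbers $\Delta$ are bounded below by a positive constant. For a variation, set $\lambda=-\langle a,y(t)\rangle-\langle b,\pi(t)\rangle$ at each atom, so that $y$ jumps by $\lambda b$. Integrate $d\langle Ry,y\rangle$, and use (3.10), (3.11) and the identity in (5.3). The result is

$$2\Omega=-\int\langle dK^c_{pp}(\pi-Ry),\pi-Ry\rangle+\sum_{\text{atoms}}\Delta\Big(\lambda+\frac{\langle\kappa,y(t-)\rangle}{\Delta}\Big)^2\ge0.$$

If $\Omega=0$, then $|dy|\le C|y(t-)|\,d|K|$, and so $y\equiv0$.

Conversely, assume that $\Omega>0$ whenever $y\not\equiv0$. Along a Jacobi field,

$$d\langle\pi,y\rangle=\langle dK_{pp}\pi,\pi\rangle-\langle dK_{xx}y,y\rangle.\tag{5.7}$$

Suppose that $Y(t+)w=0$, or $Y(t-)w=0$, with $w\ne0$. Take the field $(Yw,\Pi w)$ on $(t,1]$, or on $[t,1]$ respectively, and zero before. This is a variation with $y(1)=w$, and $\Omega=0$ by (5.7). This is impossible, so all $Y(t\pm)$ are invertible.

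Suppose that $\Delta<0$ at an atom $t$. Then $b\ne0$. Take the variation which is zero before $t$, has $\lambda=1$ at $t$, and continues as $(Yw,\Pi w)$ with $w=Y(t+)^{-1}b$. It gives

$$2\Omega=1+\langle a,b\rangle+\langle R(t+)b,b\rangle=\Delta<0,$$

which is also impossible. Thus $\det Y(t\pm)$ never changes sign, and (3.9) follows from $Y(1)=\mathrm{Id}$. □

### 5.4. Proof of Theorem 3.6.

We use a Sard argument, as in finite-dimensional programming [19]. Fix one of the finitely many possible active sets $\mathcal A$. For each $(x,p)$, let $X^0(x,p)$ be the initial state of some extremal ending at $(x,p)$. Define

$$\Psi(x,p,\alpha)=\Big(X^0(x,p),\ \ p-\nabla g_0(x)-\sum_{\mathcal A}\alpha_i\nabla g_i(x),\ \ (g_i(x))_{i\in\mathcal A}\Big).$$

By Theorem 3.3, $\Psi$ is differentiable whenever $(x,p)$ is the final value of an Alexandrov extremal. A lift as in the statement gives such a point, with $\Psi=(x_0,v,(c_i)_{i\in\mathcal A})$. By (F4), outside a null set of parameters, every such point has $\det\Psi'\ne0$ and all $\alpha_i\ne0$. In particular, $\mathcal C=\ker G$.

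Let $B$ be the symmetric bilinear form with $B(\zeta,\zeta)=2\Omega(\zeta)$. Suppose that $\zeta=(y,\pi)\in\ker G$ and $\alpha'\in\mathbb R^{\mathcal A}$ satisfy

$$B(\zeta,\zeta')+\langle\alpha',G\zeta'\rangle=0\qquad\forall\,\zeta'\in\mathcal V_0.\tag{5.8}$$

We claim that $y\equiv0$ and $\alpha'=0$.

Let $(y^*,\pi^*)$ be the Jacobi field with

$$y^*(1)=y(1),\qquad\pi^*(1)=l''(\bar x(1))y(1)+\sum_{\mathcal A}\alpha_i'\nabla g_i(\bar x(1)).$$

Let $\zeta'=(y',\pi')$ solve (5.4). Integrating $d\langle\pi',y\rangle$ shows that the left side of (5.8) equals

$$\langle\pi^*(1),y'(1)\rangle-\langle\pi'(1),y^*(1)\rangle+\int_0^1\langle q,y\rangle\,dt.$$

We also have $d(\langle\pi^*,y'\rangle-\langle\pi',y^*\rangle)=-\langle q,y^*\rangle\,dt$. So (5.8) becomes

$$-\langle\pi'(0),y^*(0)\rangle+\int_0^1\langle q,y-y^*\rangle\,dt=0.$$

Since $\pi'(0)$ and $q$ are arbitrary, $y^*(0)=0$ and $y=y^*$. Hence $(y^*(1),\pi^*(1),\alpha')\in\ker\Psi'=\{0\}$, which proves the claim.

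With $\zeta=0$, the claim shows that $G$ is onto. So (i) implies (ii), by Theorem 3.4(b).

Assume (ii), and let $\zeta\in\ker G$ satisfy $\Omega(\zeta)=0$. Then $B(\zeta,\cdot)$ vanishes on $\ker G$, so (5.8) holds for some $\alpha'$. Hence $y\equiv0$, and Theorem 3.4(a) gives (iii). Clearly (iii) implies (i). □

### 5.5. Proof of Theorem 3.7.

Let $\Theta(x_0,v)$ be the final value of a chosen optimal extremal. Consider a point where $V(0,\cdot,\cdot)$ is twice differentiable in the sense of (F1). By (3.12), all optimal extremals there have the same final value $(V_v,\nabla g_0(V_v)+v)$. Moreover, $\Theta$ is differentiable there, and $\det\Theta'=\det V_{vx}$.

If an optimal extremal is an Alexandrov extremal, then (3.6) gives

$$|x_0'-x_0|+|v'-v|\le C\,|\Theta(x_0',v')-\Theta(x_0,v)|\tag{5.9}$$

for nearby data. So $\det V_{vx}\ne0$. Conversely, by (F4) and Theorem 3.2 with $t_0=1$, almost every point with $\det V_{vx}\ne0$ is mapped by $\Theta$ to the final value of an Alexandrov extremal. By (3.6), this is then the only optimal extremal.

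By Remark 3.1, its state $\bar x$ solves (1.3), so $\bar x$ is a minimizer. After discarding a further null set, Theorems 3.6 and 3.5 give (3.9).

Let $t$ not be an atom. Take optimal extremals $z_k=(x_k,p_k)$ on $[t,1]$ with $x_k(t)\to\bar x(t)$, and extend them backwards as extremals. Any limit point of $x_k$ on $[t,1]$, preceded by $\bar x|_{[0,t]}$, is an optimal relaxed trajectory from $x_0$. It therefore ends at $V_v=\bar x(1)$. Thus $w_k=x_k(1)-\bar x(1)\to0$.

Theorem 3.3 and the transversality condition give

$$z_k(t)-z(t)=(Y(t)w_k,\Pi(t)w_k)+o(|w_k|).$$

Since $Y(t)$ is invertible,

$$p_k(t)=p(t)+R(t)\big(x_k(t)-\bar x(t)\big)+o\big(|x_k(t)-\bar x(t)|\big).$$

By (3.12), the locally Lipschitz function $V(t,\cdot,v)$ thus has a supergradient of this form at every point near $\bar x(t)$. Integration along segments gives the Taylor expansion. □

## 6. Some special cases of $U$.

### 6.1. Smooth Hamiltonians and simple switchings.

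Where $H$ is $C^2$, we have $dK=H_{zz}\,dt$, and (3.10) is the classical Riccati equation.

Suppose instead that, near one point of the extremal, $H=\min(H^-,H^+)$ with $H^\pm$ smooth. Suppose that $H^+-H^-$ crosses zero along the extremal with slope $-\delta<0$. Direct integration in (3.2) gives the atom (3.3) with $e=\delta^{-1/2}\nabla_z(H^+-H^-)$. The term (5.3) then corresponds to the variation of a switching time in [3, 17, 18].

### 6.2. A convex arc with arbitrary curvature.

Let $\chi$ be any probability measure on $(0,1)$, with distribution function $F$. Put $\varphi(s)=\int_0^sF$, and let $\varphi^*$ be its Fenchel conjugate. Consider

$$U=\{(r,\varphi^*(r)):\ 0\le r\le1\},\qquad\dot x_1=u_1,\quad\dot x_2=u_2-tu_1,\quad x(0)=0.$$

Let $\bar x$ correspond to $\bar u_1(t)=F(t)$. The final point is free, and the cost is

$$g_0(x)=x_2-\frac k2\big(x_1-\bar x_1(1)\big)^2,\qquad k\ge0.$$

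For $p_2>0$ we have $H=-p_2\,\varphi(t-p_1/p_2)$, and $p\equiv(0,1)$ gives a normal lift. With $r=\varepsilon\pi_1/(1+\varepsilon\pi_2)$,

$$D_\varepsilon(t,(y,\pi))=-\frac{1+\varepsilon\pi_2}{\varepsilon^2}\big(\varphi(t-r)-\varphi(t)+r\varphi'(t)\big).$$

So the lift is an Alexandrov extremal. The only nonzero entry of $K$ is $K_{p_1p_1}=-\chi$, and

$$\det Y(t+)=1-k\,\chi((t,1]).$$

By Theorem 3.5, quadratic growth holds exactly when $k<1$. For $k>1$, the variation with $\pi\equiv(1,0)$ has $\Omega=(1-k)/2<0$. So $\bar x$ is not a strong local minimizer.

If $\chi$ has a dense set of atoms, the control switches in every subinterval.

If $\chi$ is the Cantor measure, the control is continuous. For every $t$ outside the Cantor set, $\mathcal H(t,z(t),\cdot)$ grows at least linearly on $U$ away from $\bar u(t)$. Add time as a state variable to obtain the autonomous setting of [15]. By Lemma 3.2 of that paper, its critical cone is $\{0\}$, so its second-order condition holds for every $k$. Optimality is here decided entirely by the singular continuous part of the Hessian measure.
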